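\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\allowdisplaybreaks[1]

\newcommand{\dd}{{\mathrm d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Minimax Conditional Regret and Latent Information Priors\\ on Unrestricted Parameter Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine two minimax values for the prediction of $M$ future variables from a fixed number $N$ of observations in a $d$-dimensional model. The conditional regret of an individual sequence, averaged over the choice of the training sample, has minimax value $(d/2)\log(M/2\pi)+H_N+o(1)$. The minimax Kullback--Leibler risk is smaller by $d/2+o(1)$. Here $H_N$ is the largest expected entropy of the posterior with respect to the Jeffreys measure. These are conditional versions of the formulas of Rissanen and of Clarke and Barron. They require neither compactness nor group structure, and they apply when the Jeffreys integral and the Shtarkov integral diverge. We also prove that every asymptotically minimax strategy for the regret merges, in Kullback--Leibler divergence, with the Bayesian predictive density based on a latent information prior. The limit of these priors is identified when the Jeffreys integral is finite. Explicit constants are obtained for the normal, exponential, Poisson and geometric distributions.
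\end{abstract}

\section{Introduction}
We study how well a long sequence can be predicted after a short one has been observed. Let $\{p(x|\theta)\mid\theta\in\Theta\subset\mathbf R^d\}$ be a family of densities with respect to a $\sigma$-finite measure $\mu$ on a sample space $X$. A sequence $z^n$ of length $n=N+M$ consists of a training sample $x^N$ and future variables $y^M$. A predictive density $q(y^M|x^N)$ has the {\it KL risk}
\[
R_{\KL}(\theta,q):=\E_\theta\log\frac{p(y^M|\theta)}{q(y^M|x^N)},
\qquad\text{with minimax value}\qquad
\cC^{N,M}:=\inf_q\sup_{\theta\in\Theta}R_{\KL}(\theta,q).
\]
The Bayes risk of a prior is the conditional mutual information between $\theta$ and $y^M$ given $x^N$. A prior that maximizes it is called a latent information prior (LIP) \citep{Komaki2011}.

The case $N=0$ is well understood. Let $J(\theta)$ be the Fisher information and $v(\dd\theta):=\sqrt{\det J(\theta)}\,\dd\theta$ the Jeffreys measure. The normalized maximum likelihood (NML) distribution minimizes the worst-case regret over individual sequences \citep{Shtarkov1987}. For regular models with compact $\Theta$, the minimax regret and the minimax KL risk are
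\begin{equation}\label{classical}
\frac d2\log\frac M{2\pi}+\log v(\Theta)+o(1)
\qquad\text{and}\qquad
\frac d2\log\frac M{2\pi e}+\log v(\Theta)+o(1),
\end{equation}
and both problems lead to the Jeffreys prior \citep{ClarkeBarron1994,Rissanen1996,XieBarron2000,TakeuchiBarron2024}. For the normal, Poisson and geometric distributions, however, all of these quantities are infinite. This is a known obstacle in model selection \citep{deRooijGrunwald2006}.

Conditioning on $x^N$ is the usual remedy, but it has led to two separate theories. For the KL risk, \citet{LiangBarron2004} found exact minimax strategies in models with a group structure. For individual sequences, \citet{Grunwald2007} introduced three conditional NML distributions. The first two lead to the Jeffreys posterior, with a regret that depends on $x^N$; see also \citet{Harremoes2013}. The third one, CNML3, is proportional to $p(y^M|\hat\theta(z^n))$, where $\hat\theta$ is the maximum likelihood estimator. It minimizes, for each $x^N$, the maximum of the {\it conditional regret-3}
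\begin{equation}\label{regret3}
\log\frac{p(y^M|\hat\theta(z^n))}{q(y^M|x^N)}.
\end{equation}
\citet{KojimaKomaki2014} argued that LIPs should be to \eqref{regret3} what the Jeffreys prior is to the ordinary regret. On compact subsets of the interior of $\Theta$, they proved that projecting CNML3 onto Bayesian predictive densities is asymptotically the same optimization problem as finding a LIP. They left open the treatment of the boundary and the regret of the predictive density based on a LIP.

We show that the correspondence they anticipated holds, without a projection and on the whole parameter space, when \eqref{regret3} is averaged over the orderings of $z^n$. The sequence remains arbitrary, and only the choice of the training sample within it is averaged. Let $\cR^{N,M}$ be the minimax value of this averaged regret. As in \citet{KojimaKomaki2014}, $N$ is fixed and $M\to\infty$. There are three main results.

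First, we prove that
\[
\cR^{N,M}=\frac d2\log\frac M{2\pi}+H_N+o(1),\qquad
\cC^{N,M}=\frac d2\log\frac M{2\pi e}+H_N+o(1),
\]
where $H_N$ is the supremum over priors of the conditional entropy of $\theta$ given $x^N$, taken with respect to $v$. Since $H_0=\log v(\Theta)$, this extends \eqref{classical}. Second, every asymptotically minimax strategy for the averaged regret has vanishing divergence from the Bayesian predictive density based on a LIP. Third, when $v(\Theta)<\infty$, the LIPs converge to a prior that satisfies an explicit fixed point equation. When $v(\Theta)=\infty$, we construct a possibly improper counterpart of this prior.

The results cover the multinomial model with its boundary, the classical one-parameter exponential families, and the normal, logistic and Student location-scale models. For $N$ above a threshold, they also cover every regular exponential family of bounded skewness, in any dimension. In addition, we prove that $\cR^{1,M}\le\log(4M+3)+3$ for every one-parameter exponential family, without any condition on its tails.

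Averaging over training samples is not itself new. It appears in the geometric intrinsic Bayes factor of \citet{BergerPericchi1996}. Permutation and leave-one-out regrets were proposed by \citet{FogelFeder2018}, and \citet{FogelFeder2025} found the leading term for the multinomial model when $M=1$ and $N\to\infty$. The KL risk with a growing training sample was studied by \citet{BraessSauer2004}, \citet{Komaki2012} and \citet{BondaschiGastpar2024}. In our regime the training sample never determines $\theta$ accurately, and the constant $H_N$ depends on the whole model. Our main tool is a code that is exponentially tilted by a $U$-statistic, chosen so that the cost of locating $\theta$ from $x^N$ cancels exactly in the average. Exponential tilting was used for a different purpose by \citet{TakeuchiBarron2024}. We also borrow the idea of giving extra weight to the boundary from \citet{XieBarron2000}.

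Section \ref{prelim} introduces the averaged regret and the constant $H_N$. Section \ref{main} contains the theorems and the classes of models to which they apply. Section \ref{values} evaluates $H_N$ in examples, and Section \ref{conclusion} closes with open questions. Most lemmas are proved in the Appendix.

\section{Preliminaries}\label{prelim}
The following assumptions are in force throughout. The space $X$ is standard Borel, and $\Theta$ is a Borel set contained in the closure of its interior $\Theta^\circ$. The density $p(x|\theta)$ is continuous in $\theta\in\Theta$ and positive for $\theta\in\Theta^\circ$. The map $\theta\mapsto\sqrt{p(\cdot|\theta)}\in L^2(\mu)$ is one-to-one, and it is continuously differentiable on $\Theta^\circ$ with nonsingular $J(\theta)$. The measure $v$ is carried by $\Theta^\circ$. We take $M\ge N\ge1$. Integrals over $X^k$ are with respect to the product of $\mu$, which we omit from the notation.

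\subsection{Averaged Conditional Regret}
For a permutation $\sigma$ of $\{1,\dots,n\}$, let $x_\sigma$ and $y_\sigma$ be the first $N$ and the last $M$ entries of $(z_{\sigma(1)},\dots,z_{\sigma(n)})$. For $\theta$ with $p(z^n|\theta)>0$, define
\[
\Reg(q;z^n,\theta):=\frac1{n!}\sum_\sigma\log\frac{p(y_\sigma|\theta)}{q(y_\sigma|x_\sigma)}
=\frac Mn\log p(z^n|\theta)-\frac1{n!}\sum_\sigma\log q(y_\sigma|x_\sigma).
\]
The {\it averaged regret} and its minimax value are
\[
\Reg(q;z^n):=\sup_\theta\Reg(q;z^n,\theta),\qquad
\cR^{N,M}:=\inf_q\esssup_{z^n}\Reg(q;z^n).
\]
When $\hat\theta(z^n)$ exists, $\Reg(q;z^n)$ is the average of \eqref{regret3} over the orderings. The number $\cR^{N,M}$ is thus a complexity of the model that depends neither on the data nor on their order.

Let $\Lambda_n^r(\theta):=\E_\theta\sup_{\theta'}\log\{p(z^n|\theta')/p(z^n|\theta)\}$, where $\theta'$ ranges over the parameters for which $p(\cdot|\theta')$ is within total variation distance $r$ of $p(\cdot|\theta)$. We write $\Lambda_n$ when $\theta'$ is unrestricted. Then
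\begin{equation}\label{meanregret}
\E_\theta\Reg(q;z^n,\theta)=R_{\KL}(\theta,q),\qquad
\E_\theta\Reg(q;z^n)=R_{\KL}(\theta,q)+\frac Mn\Lambda_n(\theta).
\end{equation}

\subsection{Latent Information Priors and Posterior Entropy}
For a prior $\pi$, let $p_\pi$ denote both the marginal density and the Bayesian predictive density, and let $I^{N,M}(\pi):=\int R_{\KL}(\theta,p_\pi)\,\dd\pi$. For every $q$,
\begin{equation}\label{pythagoras}
\int R_{\KL}(\theta,q)\,\dd\pi=I^{N,M}(\pi)+D_q(\pi),\qquad
D_q(\pi):=\int p_\pi(x^N,y^M)\log\frac{p_\pi(y^M|x^N)}{q(y^M|x^N)}\ge0.
\end{equation}
The quantity $D_q$ is the projection divergence of \citet{KojimaKomaki2014}. A LIP need not exist when $\Theta$ is not compact. We therefore call $(\pi_M)$ a sequence of {\it asymptotic LIPs} if $\sup_\pi I^{N,M}(\pi)-I^{N,M}(\pi_M)\to0$. Any sequence of exact LIPs qualifies.

Densities on $\Theta$ are taken with respect to $v$. For a prior density $\pi$ with $\int|\log\pi|\,\dd\pi<\infty$, put
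\[
h_k(\pi):=\E[-\log\pi(\theta|z^k)]=-\int\log\pi\,\dd\pi-I_\pi(\theta;z^k),
\qquad H_N:=\sup_\pi h_N(\pi),
\]
where $I_\pi$ is mutual information. If $h_N(\pi)$ is finite, then $I^{N,M}(\pi)=h_N(\pi)-h_n(\pi)$. By the Gibbs inequality,
\begin{equation}\label{gibbs}
h_k(\pi)\le\E[-\log\rho(\theta|z^k)]\qquad\text{whenever }\rho\ge0\text{ and }\int\rho(\theta|z^k)\,\dd v\le1.
\end{equation}
Priors with compact support in $\Theta^\circ$ suffice in the definition of $H_N$. Indeed, as compact sets $F$ increase to $\Theta^\circ$, the entropy of $\pi(\cdot|F)$ converges to that of $\pi$, and $\pi(F)I_{\pi(\cdot|F)}\le I_\pi$ by concavity. For a bounded measurable function $\varphi$ on $\Theta$, we also use
\[
H_N(\varphi):=\sup_\pi\Big\{h_N(\pi)+\int\varphi\,\dd\pi\Big\}.
\]

\section{Main Results}\label{main}
We begin with notation and conditions. Put $a_M:=(M/2\pi)^{d/2}$. For $B\subset\Theta$, put
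\[
u_B(z^k):=\sup_{\theta\in B}p(z^k|\theta),\qquad
\bar u_B(z^k):=\prod_{i=1}^ku_B(z_i),\qquad
S_k(B):=\int u_B(z^k),
\]
with $S_k(\emptyset):=0$. Thus $S_k(B)$ is the Shtarkov integral of $B$. A {\it weight system} is a countable family of positive measurable functions $w_j(x^N)$ with $\sum_jw_j\le1$.

We suppose that there is a constant $K\ge1$ such that, for every sufficiently small $r>0$, there are a countable Borel partition $\cB_r$ of $\Theta$ into {\it cells} and a Borel set $E_r\subset\Theta$ with the following properties.
\begin{description}
\item[A1.] Every $B\in\cB_r$ satisfies $S_1(B)\le1+Kr$ and $r^K\le v(B)\le K$.
\item[A2.] $\displaystyle\limsup_{M\to\infty}\sup_{B\in\cB_r}\frac{S_M(B)}{a_Mv(B)}\le1+Kr$.
\item[A3.] $\displaystyle\limsup_{M\to\infty}\sup_{B\in\cB_r}\frac{S_M(B\cap E_r)}{a_Mv(B)}\le Kr$ \ and \ $\displaystyle\liminf_{n\to\infty}\inf_{\theta\notin E_r}\Lambda_n^{Kr}(\theta)\ge\frac d2$.
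\item[A4.] There are $s>0$, Borel sets $D_i$ with $\sup_iv(D_i)<\infty$, and a weight system $(w_i)$, all independent of $r$, such that every cell lies in some $D_i$ and
\[
\sup_i\int\bar u_{D_i}(x^N)\,w_i(x^N)^{-s}<\infty.
\]
\end{description}

\begin{remark}
Conditions A1--A3 are local and do not involve $N$. They ask for one side of Rissanen's formula on small cells, and for one side of Wilks' theorem outside a thin edge $E_r$. Condition A4 says that $N$ observations locate $\theta$ roughly. We verify the conditions in Examples \ref{ex_exp}--\ref{ex_mult}. They are preserved under independent products of models, because $S_k$ and $v$ are multiplicative and log-likelihood ratios are additive.
\end{remark}

The first lemma gives the lower bounds and does not use A1--A4.

\begin{lemma}\label{lem_lower}
If $\pi$ has compact support in $\Theta^\circ$ and $\int|\log\pi|\,\dd\pi<\infty$, then
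\[
\limsup_{n\to\infty}\Big\{h_n(\pi)+\frac d2\log\frac n{2\pi e}\Big\}\le0.
\]
Moreover, $\liminf_n\Lambda_n(\theta)\ge d/2$ for every $\theta\in\Theta^\circ$.
\end{lemma}

The next lemma constructs our predictive densities. Given a weight system, let $U_j(y^M)$ be the average of $-\log w_j(y_{i_1},\dots,y_{i_N})$ over all ordered $N$-tuples of distinct indices.

\begin{lemma}\label{lem_cancel}
Let $B_j$ be nonempty subsets of $\Theta$, and suppose that each
\[
Z_j:=\int u_{B_j}(y^M)\,e^{U_j(y^M)}
\]
is finite. Then there is a predictive density $q$ such that $\Reg(q;z^n,\theta)\le\log Z_j$ for all $j$, all $\theta\in B_j$ and all $z^n$ with $p(z^n|\theta)>0$.
\end{lemma}
\begin{proof}
The function $\sum_jw_j(x^N)u_{B_j}(y^M)e^{U_j(y^M)}/Z_j$ has integral at most one in $y^M$. (It may be infinite on a null set.) We obtain $q$ by adding the missing mass with a fixed density. For $\theta\in B_j$, keeping only the $j$th term gives
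\[
\log\frac{p(y_\sigma|\theta)}{q(y_\sigma|x_\sigma)}\le\log Z_j-\log w_j(x_\sigma)-U_j(y_\sigma).
\]
The averages over $\sigma$ of $-\log w_j(x_\sigma)$ and of $U_j(y_\sigma)$ are equal, because each is the average of $-\log w_j$ over all ordered $N$-tuples from $z^n$.
\end{proof}

It remains to choose the weights. We call $\varphi$ a {\it test function} if it is bounded on $\Theta$ and Lipschitz with respect to the total variation distance. Only $\varphi=0$ is needed for Theorems \ref{thm_value} and \ref{thm_merge}.

\begin{lemma}\label{lem_weights}
Assume A1 and A4, and let $\varphi$ be a test function. Then $H_N(\varphi)$ is finite. For every $\beta>0$ and every sufficiently small $r$, there is a weight system $(w_B)_{B\in\cB_r}$ such that
\[
\int u_{B'}(y^M)\,e^{U_B(y^M)}\le e^{H_N(\varphi)-\varphi(\theta)+\beta}\,\frac{S_M(B')+o(1)}{v(B)}
\]
as $M\to\infty$, uniformly over $B\in\cB_r$, nonempty $B'\subset B$ and $\theta\in B$.
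\end{lemma}

We can now determine the two minimax values.

\begin{theorem}\label{thm_value}
Assume A1--A4. Then $H_N$ is finite and, as $M\to\infty$,
\begin{align}
\cR^{N,M}&=\frac d2\log\frac M{2\pi}+H_N+o(1),\label{value_regret}\\
\cC^{N,M}&=\sup_\pi I^{N,M}(\pi)+o(1)=\frac d2\log\frac M{2\pi e}+H_N+o(1).\label{value_risk}
\end{align}
A single sequence of predictive densities is asymptotically minimax for both criteria.
\end{theorem}

\begin{proof}
Let $\pi$ be as in Lemma \ref{lem_lower}, with $h_N(\pi)$ finite. By \eqref{pythagoras} and that lemma,
\[
\cC^{N,M}\ge I^{N,M}(\pi)=h_N(\pi)-h_n(\pi)\ge\frac d2\log\frac M{2\pi e}+h_N(\pi)-o(1).
\]
By \eqref{meanregret}, \eqref{pythagoras} and Fatou's lemma,
\[
\cR^{N,M}\ge I^{N,M}(\pi)+\frac Mn\int\Lambda_n\,\dd\pi\ge\frac d2\log\frac M{2\pi}+h_N(\pi)-o(1).
\]
Taking the supremum over $\pi$ proves the lower bounds.

For the upper bounds, fix a test function $\varphi$ and $\beta>0$, and put $L:=\log a_M+H_N(\varphi)$. We take $r$ small and then $M$ large. Apply Lemma \ref{lem_cancel} with the weights of Lemma \ref{lem_weights}, first to the cells $B$ and then to the nonempty sets $B\cap E_r$. By A1--A3, we obtain $q$ and $q'$ such that
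\begin{align}
\Reg(q;z^n,\theta)&\le L-\varphi(\theta)+2\beta&&(\theta\in\Theta),\label{bulk}\\
\Reg(q';z^n,\theta)&\le L-\varphi(\theta)+\beta+\log(2Kr)&&(\theta\in E_r).\label{edge}
\end{align}
If $E_r$ is empty, take $q'=q$. Put $q^*:=e^{-\beta}q+(1-e^{-\beta})q'$. For $\varphi=0$, inequality \eqref{bulk} gives $\Reg(q^*;z^n)\le L+3\beta$, which proves \eqref{value_regret}.

Let $\theta\notin E_r$. We use \eqref{bulk} at every $\theta'$ within total variation distance $Kr$ of $\theta$, together with
\[
\Reg(q^*;z^n,\theta')=\Reg(q^*;z^n,\theta)+\frac Mn\log\frac{p(z^n|\theta')}{p(z^n|\theta)}.
\]
Taking the supremum over $\theta'$ and then the expectation under $\theta$, we get
\[
R_{\KL}(\theta,q^*)+\frac Mn\Lambda_n^{Kr}(\theta)\le L-\varphi(\theta)+3\beta+O(r).
\]
For $\theta\in E_r$, inequality \eqref{edge} gives $R_{\KL}(\theta,q^*)\le L-\varphi(\theta)+\beta+\log\{2Kr/(1-e^{-\beta})\}$, and the last term tends to $-\infty$ as $r\to0$. Hence, by A3, for small $r$ and large $M$,
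\begin{equation}\label{key}
R_{\KL}(\theta,q^*)+\varphi(\theta)\le\frac d2\log\frac M{2\pi e}+H_N(\varphi)+4\beta-\mathbf 1_{E_r}(\theta)
\qquad(\theta\in\Theta).
\end{equation}
The case $\varphi=0$ proves \eqref{value_risk}. The same $q^*$ satisfies both upper bounds, so the last assertion follows by letting $\beta$ decrease slowly with $M$.
\end{proof}

The second theorem shows that the two problems also have asymptotically the same solution.

\begin{theorem}\label{thm_merge}
Assume A1--A4. Let $(\pi_M)$ be asymptotic LIPs, and let $(q_M)$ be any predictive densities with $\esssup\Reg(q_M;z^n)\le\cR^{N,M}+o(1)$. Then
\[
D_{q_M}(\pi_M)\to0\qquad\text{and}\qquad
\int p_{\pi_M}(z^n)\,\big|\Reg(p_{\pi_M};z^n)-\cR^{N,M}\big|\to0.
\]
\end{theorem}

\begin{proof}
Integrate \eqref{key}, with $\varphi=0$, against $\pi_M$. By \eqref{pythagoras} and \eqref{value_risk}, $\limsup_M\pi_M(E_r)\le4\beta$. Condition A3 then gives $\liminf_M\int\Lambda_n\,\dd\pi_M\ge(1-4\beta)d/2$, and $\beta$ is arbitrary. Let $\E$ denote expectation under $p_{\pi_M}$. By \eqref{meanregret}, \eqref{pythagoras} and Theorem \ref{thm_value},
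\begin{align*}
\cR^{N,M}+o(1)\ge\E\,\Reg(q_M;z^n)
&=D_{q_M}(\pi_M)+I^{N,M}(\pi_M)+\frac Mn\int\Lambda_n\,\dd\pi_M\\
&\ge D_{q_M}(\pi_M)+\cR^{N,M}-o(1).
\end{align*}
Thus $D:=D_{q_M}(\pi_M)\to0$. The variable $\Reg(q_M;z^n)-\cR^{N,M}$ is bounded above by $o(1)$ and has mean $o(1)$, so its $L^1$ norm tends to zero. Finally, by exchangeability and the standard consequence of Pinsker's inequality for the absolute log-likelihood ratio,
\[
\E\big|\Reg(p_{\pi_M};z^n)-\Reg(q_M;z^n)\big|
\le\E\Big|\log\frac{p_{\pi_M}(y^M|x^N)}{q_M(y^M|x^N)}\Big|\le D+\sqrt{2D}.\qedhere
\]
\end{proof}

\begin{remark}
The averaging cannot be omitted. For the $d$-dimensional normal location model, the normalizing constant of CNML3 is $(n/N)^d$. The minimax value of \eqref{regret3} is then $d\log(n/N)$, whose leading term is twice that of \eqref{value_regret}. For the exponential distribution, with $a=\sum x_i$, the normalizing constant is
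\[
\int_0^\infty\Big(\frac n{a+b}\Big)^M\exp\Big(-\frac{nb}{a+b}\Big)\frac{b^{M-1}}{\Gamma(M)}\,\dd b=\infty,
\]
because the integrand is of order $1/b$. CNML3 therefore does not exist for this model or for the Weibull scale model. This divergence was overlooked in Examples 4 and 6 of \citet{KojimaKomaki2014}. Theorems \ref{thm_value} and \ref{thm_merge} apply to both models.
\end{remark}

The third theorem describes the prior that takes the place of the Jeffreys prior. We write $p_\theta^N$ for the density of $x^N$ under $\theta$.

\begin{theorem}\label{thm_prior}
Assume A1--A4.
\begin{description}
\item[(a)] If $v(\Theta)<\infty$, then $h_N$ has a unique maximizer $\pi^*$, and
\begin{equation}\label{fixedpoint}
\pi^*(\dd\theta)=\exp\{-H_N-\KL(p_\theta^N\,\|\,p_{\pi^*})\}\,v(\dd\theta).
\end{equation}
Every sequence of asymptotic LIPs converges weakly to $\pi^*$ for the total variation topology on $\Theta$. This is the usual topology when $\Theta$ is compact.
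\item[(b)] Let $v(\Theta)$ be arbitrary, and suppose that $\KL(p_\theta^N\|p_{\theta'}^N)$ is bounded on compact subsets of $\Theta^\circ\times\Theta^\circ$. Then there is a possibly improper prior $\pi^*$, with almost surely proper posterior, such that
\[
\E_\theta[-\log\pi^*(\theta|x^N)]\le H_N\qquad\text{for $v$-almost every }\theta.
\]
No conditional density satisfies this inequality with a smaller constant.
\end{description}
\end{theorem}

\begin{proof}
(a) The number $-h_N(\pi)$ is the relative entropy of the law of $(\theta,x^N)$ with respect to the finite measure $v\otimes p_\pi$, and it is at least $\int\pi\log\pi\,\dd v$. Any sequence along which $h_N$ is bounded below is therefore uniformly integrable and has a setwise convergent subsequence. Relative entropy is jointly lower semicontinuous under setwise convergence. Hence the supremum $H_N(\varphi)$ is attained for every bounded $\varphi$.

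If $\pi$ and $\pi'$ both maximize $h_N$, apply \eqref{gibbs} to each of them, with $\rho$ the posterior of $(\pi+\pi')/2$. Equality must hold in both cases, so the two posteriors agree almost everywhere. Since the likelihood is positive, $\pi=\pi'$.

Put $k(\theta):=\KL(p_\theta^N\|p_{\pi^*})$. Every prior satisfies $I_\pi(\theta;x^N)\le\int k\,\dd\pi$, with equality at $\pi^*$. Thus $\pi^*$ also maximizes $-\int(\log\pi+k)\,\dd\pi$, with maximum $H_N$. This gives \eqref{fixedpoint}.

Let $\varphi$ be a test function, and for $t>0$ let $\pi^{(t)}$ attain $H_N(t\varphi)$. Integrating \eqref{key} for $t\varphi$ against asymptotic LIPs $\pi_M$, and using \eqref{value_risk}, we get
\[
\limsup_{M\to\infty}\int\varphi\,\dd\pi_M\le\frac{H_N(t\varphi)-H_N}t\le\int\varphi\,\dd\pi^{(t)}.
\]
As $t\to0$, we have $h_N(\pi^{(t)})\to H_N$, so $\pi^{(t)}\to\pi^*$ setwise by compactness and uniqueness. Applying this to $\varphi$ and $-\varphi$ proves the weak convergence.

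(b) Let compact sets $F_i$ increase to $\Theta^\circ$, with $v(F_1)>0$. Let $\bar p$ be the $v$-average of $p_\theta^N$ over $F_1$, and put $k_0(\theta):=\KL(p_\theta^N\|\bar p)$. As in (a), there is a maximizer $\pi_i$ of $h_N$ among priors on $F_i$, with value $H^{(i)}\le H_N$. The fixed point equation is invariant under rescaling of the prior, so we may normalize by $\pi_i(F_1)=1$. With $\xi_i:=\log(p_{\pi_i}/\bar p)$, it reads
\begin{equation}\label{scaled}
\log\pi_i(\theta)=\E_\theta\xi_i-k_0(\theta)-H^{(i)}\qquad(\theta\in F_i).
\end{equation}
Jensen's inequality gives $\E_\theta\xi_i-k_0(\theta)\ge-\sup_{\theta'\in F_1}\KL(p_\theta^N\|p_{\theta'}^N)$. Thus the $\pi_i$ are uniformly bounded away from zero on $F_1$, and $\xi_i\ge-C$ for a constant $C$. Averaging \eqref{scaled} over $F_1$ and using Jensen's inequality again shows that $\int\bar p\,\xi_i$ is bounded above.

By Koml\'os' theorem, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere to a finite limit. Pass to such a subsequence of $(\xi_i)$, with limit $\xi$. The averages $\bar\xi_j$ over $j<i\le2j$ also converge to $\xi$. By \eqref{scaled} and H\"older's inequality,
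\[
\int_{F_j}p_\theta^N\exp\{\E_\theta\bar\xi_j-k_0(\theta)-H_N\}\,\dd v\le\bar p\,e^{\bar\xi_j}.
\]
Put $\pi^*(\theta):=\exp\{\E_\theta\xi-k_0(\theta)-H_N\}>0$. Two applications of Fatou's lemma give $p_{\pi^*}\le\bar p\,e^\xi<\infty$ almost everywhere. In particular $\pi^*(\theta)$ is finite for almost every $\theta$, and for such $\theta$,
\[
\E_\theta[-\log\pi^*(\theta|x^N)]\le\E_\theta\xi-k_0(\theta)-\log\pi^*(\theta)=H_N.
\]
The last assertion follows from \eqref{gibbs}.
\end{proof}

We now verify A1--A4. Around $\theta\in\Theta^\circ$, we use the coordinate $t\mapsto\theta+J(\theta)^{-1/2}t$, and we let $W(\theta,r)$ be the ellipsoid $|t|\le r$. We call the model {\it uniformly regular on} $\Theta'\subset\Theta^\circ$ if there are $r_0>0$ and $K_0<\infty$ with the following property. For every $\theta\in\Theta'$, we have $W(\theta,r_0)\subset\Theta^\circ$, the log-density $\ell(x,t)$ is $C^3$ in $|t|\le r_0$, and
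\[
\int u_{W(\theta,r_0)}(x)\,G(x)^{d+4}\le K_0,\qquad
G(x):=1+\max_{1\le k\le3}\sup_{|t|\le r_0}\|\nabla_t^k\ell(x,t)\|.
\]
In the next two lemmas, all implied constants depend only on $d$, $r_0$ and $K_0$.

\begin{lemma}\label{lem_regular}
Suppose that the model is uniformly regular on $\Theta'$. Let $\theta\in\Theta'$, and let $r$ be small.
\begin{description}
\item[(a)] The Fisher information in the coordinate $t$ is $I_d+O(|t|)$, and $S_1(W(\theta,r))\le1+O(r)$.
\item[(b)] Let $B\subset W(\theta,r)$ and $0<\delta\le r$, and let $B^\delta$ be the $\delta$-neighborhood of $B$ in the coordinate $t$. Then $S_M(B)\le(1+O(r)+o(1))\,a_Mv(B^\delta)$, where $o(1)$ is uniform in $\theta$ and $B$.
\item[(c)] $\liminf_n\inf_{\theta\in\Theta'}\Lambda_n^{r'}(\theta)\ge d/2$ for every $r'>0$.
\end{description}
\end{lemma}

\begin{lemma}\label{lem_partition}
Suppose that $\Theta$ is open and the model is uniformly regular on $\Theta$. Then A1--A3 hold with $E_r=\emptyset$. Moreover, for every small $r_1$, there are points $\theta_i$ such that, for small $r$, each cell lies in some $D_i:=W(\theta_i,2r_1)$. For a constant $C$, which may also depend on $r_1$, every ball of radius $R$ in the Fisher--Rao distance $\dist$ contains at most $Ce^{CR}$ of these points.
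\end{lemma}

\begin{example}[Exponential Families of Bounded Skewness]\label{ex_exp}
Let $p(x|\theta)=\exp\{\theta\cdot T(x)-\psi(\theta)\}$ be a minimal exponential family on its natural parameter space $\Theta$, assumed open. Suppose that, for some $\kappa>0$,
\[
|\psi'''(\theta)[h,h,h]|\le2\kappa\,\psi''(\theta)[h,h]^{3/2}\qquad(\theta\in\Theta,\ h\in\mathbf R^d).
\]
This says that the skewness of $h\cdot T$ is bounded. It holds when $T$ has a log-concave density. It also holds when the components of $T$ are quadratic polynomials in a normal vector, as in the normal model with unknown mean and covariance and in all Gaussian graphical models. We show that A1--A4 hold for all $N\ge N_0(d,\kappa)$.

Along a line, $b(t):=\psi''(\theta+th)[h,h]^{-1/2}$ is $\kappa$-Lipschitz. It follows that $W(\theta,1/(2\kappa))\subset\Theta$, and that the cumulant function of $\tilde T:=J(\theta)^{-1/2}(T-\E_\theta T)$ is at most $2|t|^2$ for $|t|\le1/(2\kappa)$. Thus $\E_\theta e^{c|\tilde T|}\le C$ uniformly in $\theta$, for some $c>0$. For small $r_0$ we have $G\le C(1+|\tilde T|)$ and $u_{W(\theta,r_0)}\le p(\cdot|\theta)e^{r_0|\tilde T|}$. The model is therefore uniformly regular, and Lemma \ref{lem_partition} applies.

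To verify A4, take $h=\theta'-\theta$ and $m(t):=\min(t,1-t)$. The segment from $\theta$ to $\theta'$ has Fisher length $\int_0^1b^{-1}\dd t$, and
\[
-\log\int\sqrt{p(x|\theta)p(x|\theta')}=\frac12\int_0^1m\,b^{-2}\,\dd t.
\]
If $b(t)>2\kappa t$, then $b\ge\kappa t$ on $[0,t]$, so that this part of the segment has length at most one. The same argument applies at the other end. Hence $b\le2\kappa m$ outside parts of total length at most two, and the last display is at least $(\dist(\theta,\theta')-2)/(4\kappa)$.

By convexity, $u_{D_i}$ is at most a constant times the sum of the densities at the vertices of a cube circumscribing $D_i$ in the coordinate at $\theta_i$. Therefore $\int\sqrt{u_{D_i}u_{D_j}}\le Ce^{-\dist(\theta_i,\theta_j)/(4\kappa)}$, and
\[
\int\Big(\bar u_{D_i}\sum_j\bar u_{D_j}\Big)^{1/2}\le\sum_j\Big(\int\sqrt{u_{D_i}u_{D_j}}\Big)^N\le C^N\sum_je^{-N\dist(\theta_i,\theta_j)/(4\kappa)}.
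\]
By Lemma \ref{lem_partition}, this is bounded in $i$ for large $N$. Thus A4 holds with $s=1/2$ and $w_i=\bar u_{D_i}/\sum_j\bar u_{D_j}$. Here and below, weights are defined arbitrarily on null sets where the formula for them degenerates.
\end{example}

\begin{example}[Location-Scale Models]
Consider the normal, logistic or Student location-scale model on $\mathbf R\times(0,\infty)$. This includes the Cauchy model. By affine invariance, uniform regularity need only be checked at $(0,1)$. There $G$ is bounded in the Student case and of polynomial growth in the other two cases, so the required integral is finite.

For $N\ge2$, put $\tilde\theta:=(x_1,|x_2-x_1|)$ and $w_i:=c\exp\{-A\,\dist(\theta_i,\tilde\theta)\}$. By Lemma \ref{lem_partition}, this is a weight system for suitable $A$ and $c$. By invariance, the integral in A4 may be evaluated at $\theta_i=(0,1)$. The Fisher metric is hyperbolic, so $w_i^{-1}$ is at most a constant times a power of $(1+|x_1|+|x_2|)(1+|x_1-x_2|^{-1})$. The integral is thus finite for small $s$, and A1--A4 hold for every $N\ge2$.
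\end{example}

For one-parameter exponential families, a single observation is enough. Let $p(x|\theta)=\exp\{\theta T(x)-\psi(\theta)\}$ on any open interval $\Theta$, and let $\tau$ be an antiderivative of $\frac12\E_\theta|T-\psi'(\theta)|$. Put $\hat\tau(x):=\sup\{\tau(\theta)\mid\psi'(\theta)\le T(x)\}$, with $\sup\emptyset:=\inf\tau$.

\begin{lemma}\label{lem_onedim}
For every interval $B\subset\Theta$,
\begin{equation}\label{length}
S_M(B)\le1+\frac12\int_B\E_\theta\Big|\sum_{i=1}^M\{T(z_i)-\psi'(\theta)\}\Big|\,\dd\theta\le1+\frac{\sqrt M}2v(B).
\end{equation}
Let $I$ be a bounded interval with $D:=\tau^{-1}(I)\ne\emptyset$, and let $\Delta_I(x)$ be the distance from $\hat\tau(x)$ to $I$. Then, for $0<\lambda<1$,
\begin{equation}\label{tail}
\int u_D(x)\,e^{\lambda\Delta_I(x)}\le1+|I|+\frac{2\lambda}{1-\lambda}.
\end{equation}
\end{lemma}

\begin{example}[One-Parameter Exponential Families]\label{ex_one}
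Suppose that, at each end of $\Theta$, either $v$ is finite or the skewness of $T$ is bounded. This holds for the normal, Poisson, binomial, geometric, negative binomial, gamma, Weibull scale and inverse Gaussian families. We show that A1--A4 hold for every $N\ge1$.

Partition $\Theta$ into intervals with $r\le v(B)\le2r$. Let $E_r$ consist of neighborhoods of the ends at which $v$ is finite, with $v(E_r)\le r^2$. Then \eqref{length} gives A1 and the first part of A3. The argument of Example \ref{ex_exp} shows that the model is uniformly regular on $\Theta\setminus E_r$, since a segment of bounded Fisher length cannot reach an end at which $v$ is infinite. Lemma \ref{lem_regular}(c) gives the second part of A3.

The kurtosis of $T$ is bounded on $\Theta\setminus E_r$. By the central limit theorem, the expectation in \eqref{length} is $(1+o(1))\sqrt{2M\psi''(\theta)/\pi}$ uniformly there. Hence $S_M(B)\le1+(1+o(1))a_Mv(B)+\sqrt Mr^2/2$, which gives A2.

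For A4, take the nonempty sets $D_i:=\tau^{-1}([i,i+2])$, $i\in\mathbf Z$, with $w_i:=c\exp\{-\Delta_{[i,i+2]}(x_1)\}$ and $s=1/2$, and use \eqref{tail}. Bounded kurtosis implies $\dd\tau\ge c'\dd v$ outside a fixed set of finite $v$-measure, so $\sup_iv(D_i)<\infty$.
\end{example}

\begin{example}[Multinomial Distributions with the Boundary]\label{ex_mult}
Let $\Theta$ be the closed simplex of probability vectors $(\theta_0,\dots,\theta_d)$. Divide it into $\lceil1/r\rceil^d$ simplices of equal volume and diameter $O(r)$. Since $v$ is finite and dominates Lebesgue measure, A1 holds. Condition A4 holds with the single set $D=\Theta$ and $w=1$.

Put $E_r:=\{\min_i\theta_i<t\}$. Factoring the likelihood into $d$ Bernoulli likelihoods and using \eqref{length}, we get
\[
S_M(E_r)\le(d+1)\big(1+\sqrt M\arcsin\sqrt t\big)\big(1+\pi\sqrt M/2\big)^{d-1}.
\]
Choose $t$ so small that $\limsup_MS_M(E_r)/a_M\le r\min_Bv(B)$. The model is uniformly regular on the compact set $\Theta\setminus E_r$, so A3 holds. Dividing $B\setminus E_r$ into arbitrarily small polytopes and adding the bounds of Lemma \ref{lem_regular}(b) gives $\limsup_MS_M(B\setminus E_r)/a_M\le v(B)$. Thus A2 holds as well.

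Theorem \ref{thm_prior}(a) now identifies the limit of the LIPs of \citet{Komaki2011} for every fixed $N$. For $N=1$, uniqueness makes $\pi^*$ symmetric, so $p_{\pi^*}$ is uniform. By \eqref{fixedpoint}, the limit has Lebesgue density proportional to
\[
\prod_{i=0}^d\theta_i^{-\theta_i-1/2}.
\]
\end{example}

We end this section with a bound that holds for every horizon and needs none of A1--A4.

\begin{theorem}
For every one-parameter exponential family on an open interval and every $M\ge1$,
\[
\cC^{1,M}\le\cR^{1,M}\le\log(4M+3)+3.
\]
\end{theorem}
\begin{proof}
The first inequality follows from \eqref{meanregret}. For the second, put $I_j:=[j/M,(j+1)/M)$ and $w_j:=e^{-\Delta_{I_j}/2}/(4M+3)$. This is a weight system, because
\[
\sum_{j\in\mathbf Z}e^{-\Delta_{I_j}/2}\le1+\frac2{1-e^{-1/(2M)}}\le4M+3.
\]
Apply Lemma \ref{lem_cancel} to the nonempty sets $B_j:=\tau^{-1}(I_j)$. By $u_{B_j}\le\bar u_{B_j}$ and \eqref{tail} with $\lambda=1/(2M)$,
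\[
Z_j\le(4M+3)\Big(1+\frac1M+\frac2{2M-1}\Big)^M\le(4M+3)e^3.\qedhere
\]
\end{proof}

\section{Explicit Values}\label{values}
We evaluate $H_N$ for four models with infinite Jeffreys integral. All four satisfy A1--A4 by Example \ref{ex_one} and the remark on products. With $\gamma$ denoting Euler's constant, the values are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Model & Constant\\
\hline
Normal location in $\mathbf R^d$ & $H_N=\frac d2\log(2\pi e/N)$\\
Exponential & $H_N=\log\Gamma(N)+N-N\Gamma'(N)/\Gamma(N)$\\
Poisson & $H_N=\frac12\log(2\pi e/N)$\\
Geometric & $H_1=1+\gamma$\\
\hline
\end{tabular}
\end{center}
In particular, for $N=1$, the complexity $\cR^{1,M}$ of the geometric model exceeds that of the Poisson model by $1+\gamma-\frac12\log(2\pi e)\approx0.158$ nats in the limit. Below, $\mathsf h$ and $\mathsf H$ denote differential and discrete entropy.

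\paragraph{Normal and exponential distributions.}
These two cases are within the scope of \citet{LiangBarron2004}. In a suitable coordinate $\vartheta$, the measure $v$ is Lebesgue measure and a sufficient statistic has the form $\vartheta+\xi$, with $\xi$ independent of $\vartheta$. Then $h_N(\pi)=\mathsf h(\vartheta)+\mathsf h(\xi)-\mathsf h(\vartheta+\xi)\le\mathsf h(\xi)$. Equality is approached by normal priors of growing variance, because the normal law maximizes entropy for a given covariance. In the two models, $\xi$ is normal with covariance $I_d/N$, or the logarithm of a gamma variable of shape $N$. Their entropies are the stated values.

\paragraph{Poisson distributions.}
\citet{BraessSauer2004} proved that the minimax KL risk for predicting one Bernoulli trial from $k$ trials is $(1+o(1))/(2k)$. Let the Poisson mean $\lambda$ have a compactly supported prior $\pi$. Replace each Poisson variable by $t$ Bernoulli trials with mean $\lambda/t$. As $t\to\infty$, the mutual informations converge, because the binomial probabilities converge and are dominated by $C^k/k!$. By the chain rule,
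\[
I^{N,M}(\pi)\le\lim_{t\to\infty}\sum_{k=tN}^{tn-1}\frac{1+o(1)}{2k}=\frac12\log\frac nN.
\]
Lemma \ref{lem_lower} now gives $H_N\le\frac12\log(2\pi e/N)$.

Conversely, take a gamma prior with mean $m$ and variance $Lm$, and let $m\to\infty$. Its entropy with respect to $v=\dd\lambda/\sqrt\lambda$ tends to $\frac12\log(2\pi eL)$. The sum $S=\sum x_i$ satisfies
\[
\mathsf H(S)\le\tfrac12\log\{2\pi e(Nm+N^2Lm+\tfrac1{12})\},\qquad
\mathsf H(S|\lambda)=\tfrac12\log(2\pi eNm)+o(1).
\]
Hence $H_N\ge\frac12\log\{2\pi eL/(1+NL)\}$, and we let $L\to\infty$.

\paragraph{Geometric distributions.}
Let $p(x|\theta)=(1-e^{-\theta})e^{-\theta x}$ for $x=0,1,\dots$, so that $v=\dd\theta/\{2\sinh(\theta/2)\}$. The variable $x$ is the integer part of an exponential variable $x+f$ with rate $\theta$, and the fractional part $f$ is independent of $x$ given $\theta$. The ratio of $v$ to the Jeffreys measure $\dd\theta/\theta$ of the exponential model tends to one as $\theta\to0$. Rescaling compactly supported priors toward zero and using the data processing inequality, we find that $H_1$ is at least the exponential value $1+\gamma$.

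For the upper bound, $\rho(\theta|x):=(x+\frac12)p(x|\theta)$ is a probability density with respect to $v$. By \eqref{gibbs}, it suffices to show that
\begin{equation}\label{geom}
\mathsf H_\theta(x)-\E_\theta\log(x+\tfrac12)\le1+\gamma\qquad(\theta>0).
\end{equation}
For $\theta\ge5/4$, we have $\mathsf H_\theta(x)\le\mathsf H_{5/4}(x)<0.85<1+\gamma-\log2$, which gives \eqref{geom}. For $\theta\le5/4$, we use the identity $\mathsf H_\theta(x)+\mathsf h_\theta(f)-\E_\theta\log(x+f)=1+\gamma$. It reduces \eqref{geom} to
\[
-\mathsf h_\theta(f)\le\E_\theta\log\frac{x+1/2}{x+f}.
\]
The left side equals $\int_0^\theta t\,\mathrm{Var}_t(f)\,\dd t\le\theta^2/8$. Since $f$ is stochastically smaller than a uniform variable, the conditional expectation on the right is nonnegative for every $x$ and at least $1-\log2$ for $x=0$. Finally, $(1-e^{-\theta})(1-\log2)-\theta^2/8$ is concave, vanishes at $0$ and is positive at $5/4$. This proves \eqref{geom}.

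\section{Conclusion}\label{conclusion}
We have shown that the classical relations among minimax regret, minimax KL risk and the least favorable prior survive conditioning on a training sample, provided that the conditional regret-3 is averaged over the choice of that sample. The logarithm of the Jeffreys integral is replaced by the maximal posterior entropy $H_N$, and the Jeffreys prior is replaced by the LIP. The resulting complexity is finite for many models in which NML does not exist.

Three questions remain. First, the threshold $N_0$ in Example \ref{ex_exp} is not sharp, and we do not know when finiteness of $H_N$ can replace A4. Second, convergence of the LIPs is proved only for $v(\Theta)<\infty$. In general their mass may escape to infinity, and the prior in Theorem \ref{thm_prior}(b) has not been shown to be unique. Third, Theorem \ref{thm_merge} controls the regret of the Bayesian predictive density in mean. The worst-case bound is attained by the tilted code, and it would be useful to know when a Bayes mixture can attain it.

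\appendix
\section{Proofs of Lemmas}
\subsection{Proof of Lemma \ref{lem_lower}}
\begin{proof}
Fix $\eta>0$ and $\theta_0\in\Theta^\circ$. Approximate the standardized score at $\theta_0$ in $L^2(P_{\theta_0})$ by a bounded statistic $T:X\to\mathbf R^d$. The map $m(\theta):=\E_\theta T$ is $C^1$, and $\nabla m(\theta_0)$ is close to $J(\theta_0)^{1/2}$. We can therefore arrange that, on a neighborhood of $\theta_0$, the map $m$ is one-to-one and
\[
|\det\nabla m(\theta)|\ge e^{-\eta}\sqrt{\det J(\theta)},\qquad\E_\theta|T-m(\theta)|^2\le d+\eta.
\]
Partition the support of $\pi$ into finitely many Borel sets $F_i$, each contained in such a neighborhood, with statistic $T_i$ and mean map $m_i$. Let $\iota$ be the index of the set containing $\theta$, and let $\bar T_i$ be the sample mean of $T_i$. For $\theta\in F_i$, put
\[
\rho(\theta|z^n):=P(\iota=i|z^n)\Big(\frac n{2\pi}\Big)^{d/2}e^{-n|\bar T_i-m_i(\theta)|^2/2}\,\frac{|\det\nabla m_i(\theta)|}{\sqrt{\det J(\theta)}}.
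\]
A change of variables shows that $\int\rho\,\dd v\le1$. By \eqref{gibbs},
\[
h_n(\pi)\le\mathsf H(\iota|z^n)-\frac d2\log\frac n{2\pi}+\frac{d+\eta}2+\eta.
\]
Since the model is identifiable, Doob's consistency theorem gives $P(\iota=i|z^n)\to\mathbf 1\{\iota=i\}$ almost surely \citep[Theorem 10.10]{vanderVaart1998}. Thus $\mathsf H(\iota|z^n)\to0$, and the first assertion follows.

For the second assertion, let $F\subset\mathbf R^d$ be a finite set containing zero. By local asymptotic normality \citep[Theorem 7.2]{vanderVaart1998}, the maximum of the log-likelihood ratios at $\theta+J(\theta)^{-1/2}t/\sqrt n$, $t\in F$, converges in law to $\max_{t\in F}(t\cdot\xi-|t|^2/2)$, with $\xi$ standard normal. This maximum is nonnegative. Fatou's lemma, followed by an increase of $F$ to a dense set, gives $\liminf_n\Lambda_n(\theta)\ge\E|\xi|^2/2=d/2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_weights}}
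\begin{proof}
Assign to each cell $B$ a set $D_{i(B)}$ containing it, and put $w_B^0:=w_{i(B)}v(B)/v(D_{i(B)})$. This is a weight system. By A4,
\begin{equation}\label{moment}
\int\bar u_B(x^N)\,\{v(B)/w_B^0(x^N)\}^s\le C_0,
\end{equation}
with $C_0$ independent of $r$ and $B$. Taking $\rho(\theta|x^N)=w_B^0(x^N)/v(B)$ for $\theta\in B$ in \eqref{gibbs}, and using Jensen's inequality, we get $H_N\le s^{-1}\log C_0$.

{\it Step 1: weights with the right mean.} Put $\varepsilon:=(1+Kr)^N-1$, so that $\int\bar u_B(x^N)\le1+\varepsilon$. Let $\bar p_B$ and $\varphi_B$ be the $v$-averages of $p_\theta^N$ and $\varphi$ over $B$. The total variation diameter of $B$ is at most $S_1(B)-1$, so $\varphi-\varphi_B=O(r)$ on $B$.

Let $(\alpha_B)$ be a probability vector on finitely many cells. Let $\pi$ have density $\alpha_B/v(B)$ on $B$, and let $\iota$ be the cell containing $\theta$. Since $p_\theta^N\le\bar u_B$ on $B$, we have $I(\theta;x^N|\iota)\le\log(1+\varepsilon)\le\varepsilon$. In particular, a single cell shows that $H_N>-\infty$. Moreover,
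\begin{align*}
\inf_w\sum_B\alpha_B\Big\{\int\bar p_B\log\frac{v(B)}{w_B}+\varphi_B\Big\}
&=\mathsf H(\iota|x^N)+\sum_B\alpha_B\{\log v(B)+\varphi_B\}\\
&=h_N(\pi)+I(\theta;x^N|\iota)+\int\varphi\,\dd\pi\ \le\ H_N(\varphi)+\varepsilon.
\end{align*}
Each expression in braces on the left is convex in $w$. By the separating hyperplane theorem, for every finite set of cells there are functions $w_B\ge0$ with $\sum w_B\le1$ and
\begin{equation}\label{mean}
\int\bar p_B\log\frac{v(B)}{w_B}\le H_N(\varphi)-\varphi_B+2\varepsilon
\end{equation}
for each of these cells. Let $\nu$ be a probability measure on $X^N$ equivalent to the product of $\mu$. The functions $0\le w_B\le1$ satisfying \eqref{mean} form a convex subset of $L^2(\nu)$, which is closed by Fatou's lemma and hence weakly compact. The constraint $\sum w_B\le1$ is weakly closed. By Tychonoff's theorem, one family $(w_B^1)$ with $\sum w_B^1\le1$ satisfies \eqref{mean} for all cells.

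{\it Step 2: an exponential moment.} Put $\eta:=\beta/4$ and
\[
w_B:=e^{-\eta}w_B^1+(1-e^{-\eta})w_B^0,\qquad
c_B:=H_N(\varphi)-\varphi_B+2\varepsilon+\eta,\qquad
f:=\log\frac{v(B)}{w_B}-c_B.
\]
By \eqref{mean}, A1 and \eqref{moment}, respectively,
\[
\int\bar p_Bf\le0,\qquad f\ge-K\log(1/r)-C,\qquad\int\bar u_Be^{sf}\le C,
\]
where $C$ does not depend on $r$ or $B$. Consequently, for $0\le t\le s/2$,
\[
\int\bar u_B\,f^2e^{t\max(f,0)}\le A:=C'\log^2(1/r).
\]
The function $\bar u_B-\bar p_B$ is nonnegative and has integral at most $\varepsilon$. The Cauchy--Schwarz inequality therefore gives $\int\bar u_Bf\le\sqrt{\varepsilon A}$. By Taylor's theorem,
\[
\int\bar u_Be^{tf}\le1+\varepsilon+t\sqrt{\varepsilon A}+\frac{t^2A}2\le\exp(2\varepsilon+t^2A).
\]
Take $t:=\eta/(2A)$, which is at most $s/2$ for small $r$. Then
\begin{equation}\label{contraction}
\int\bar u_Be^{t(f-\eta)}\le e^{-c},\qquad c:=\frac{\eta^2}{4A}-2\varepsilon.
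\end{equation}
Since $\varepsilon=O(r)$, the number $c$ is positive for small $r$.

{\it Step 3: the tilted integral.} Let $\bar f(y^M)$ be the average of $f$ over the ordered $N$-tuples from $y^M$, and put $k:=\lfloor M/N\rfloor$. Following \citet{Hoeffding1963}, write $\bar f$ as the average, over all permutations of $y^M$, of the mean of $f$ on $k$ disjoint blocks. Fewer than $N$ variables lie outside the blocks. Jensen's inequality and \eqref{contraction} give
\[
\int\bar u_B(y^M)\,e^{kt(\bar f-\eta)}\le(1+\varepsilon)e^{-kc}.
\]
Once $kt\ge1$, we have $e^a\le1+e^{kta}$ for every real $a$. Hence
\[
\int u_{B'}(y^M)\,e^{\bar f-\eta}\le S_M(B')+(1+\varepsilon)e^{-kc}.
\]
Finally, $U_B=\bar f+c_B-\log v(B)$, and $c_B+\eta\le H_N(\varphi)-\varphi(\theta)+\beta$ on $B$ for small $r$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_regular}}
\begin{proof}
We work in the coordinate $t$, and we write $J(t)$ for the Fisher information and $u:=u_{W(\theta,r_0)}$.

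(a) The moment condition allows differentiation under the integral sign. It shows that $J(t)=-\E_t\nabla^2\ell(x,t)$ has a bounded derivative, and $J(0)=I_d$. Also, $u_{W(\theta,r)}\le p(\cdot|0)+ruG$.

(b) Let $\lambda(y^M)$ be the larger of $1$ and $\sup_{|t|\le2r}\|M^{-1}\sum_i\nabla^2\ell(y_i,t)\|$. Expand the log-likelihood around $t\in B$ and pair $h$ with $-h$. The linear term contributes a hyperbolic cosine, which is at least one. Thus
\[
\int_{|h|<\delta}p(y^M|t+h)\,\dd h\ge p(y^M|t)\int_{|h|<\delta}e^{-M\lambda|h|^2/2}\,\dd h
\ge p(y^M|t)\,\frac{P(|\xi|<\delta\sqrt M)}{a_M\lambda^{d/2}},
\]
with $\xi$ standard normal. Taking the supremum over $t\in B$ and integrating over $y^M$, we get
\[
S_M(B)\le(1+o(1))\,a_M\int_{B^\delta}\E_t\lambda^{d/2}\,\dd t.
\]
For $|t|\le2r$,
\[
\lambda\le1+O(r)+\Big\|\frac1M\sum_i\nabla^2\ell(y_i,t)+J(t)\Big\|+\frac{4r}M\sum_iG(y_i).
\]
By the Marcinkiewicz--Zygmund inequality, the norm of $\lambda$ in $L^{d+4}(P_t)$ is at most $1+O(r)+O(M^{-1/2})$. Since $\dd v=(1+O(r))\,\dd t$, assertion (b) follows.

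(c) The vector $\zeta:=n^{-1/2}\sum_i\nabla\ell(z_i,0)$ satisfies $\E|\zeta|^2=d$ and $\E|\zeta|^4=O(1)$. Fix $L\ge1$. Evaluate the log-likelihood ratio at $t=\zeta/\sqrt n$ if $|\zeta|\le L$, and at $t=0$ otherwise. By (a), this point is within total variation distance $r'$ of $\theta$ for large $n$. Taylor's theorem gives
\[
\Lambda_n^{r'}(\theta)\ge\tfrac12\E\big[|\zeta|^2\mathbf 1\{|\zeta|\le L\}\big]-O(L^3n^{-1/2})\ge\frac d2-O(L^{-2})-O(L^3n^{-1/2}).
\]
Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_partition}}
\begin{proof}
By Lemma \ref{lem_regular}(a), if two ellipsoids of radius $O(r)$ intersect, the norms that define them agree within a factor $1+O(r)$. Choose a maximal family of disjoint ellipsoids $W(\theta_j,r/4)$, which we call cores. The family is countable. By maximality, the sets $W(\theta_j,r)$ cover $\Theta$. By comparison of volumes, each $W(\theta_j,2r)$ meets a bounded number of the others.

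Let $B_j$ consist of the $j$th core and of those points outside all cores for which $j$ is the first index with $\theta\in W(\theta_j,r)$. In the coordinate at $\theta_j$, the set $B_j$ lies between the balls of radii $r/4$ and $r$. Together with Lemma \ref{lem_regular}(a), this gives A1. The boundary of $B_j$ lies in the boundaries of a bounded number of nearly round ellipsoids of radius $O(r)$. Hence $v(B_j^\delta)\le v(B_j)+O(\delta r^{d-1})$. Lemma \ref{lem_regular}(b) with $\delta=r^2$ gives A2, and Lemma \ref{lem_regular}(c) gives A3.

Now let $\theta_i$ be the centers constructed for $r=r_1$. For small $r$, a cell that meets $W(\theta_i,r_1)$ lies in $D_i$. A path starting in $W(\theta_i,r_1)$ needs Fisher length at least $r_1/2$ to leave $D_i$. A path of length $R$ is therefore covered by a chain of $O(1+R/r_1)$ consecutively intersecting sets $D_i$. Since each $D_i$ meets a bounded number of the others, the counting bound follows.
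\end{proof}

\subsection{Proof of Lemma \ref{lem_onedim}}
\begin{proof}
For $B=[a,b]$, we have $u_B(z^M)\le p(z^M|a)+\int_a^b\max\{\partial_\theta p(z^M|\theta),0\}\,\dd\theta$. Since the score has mean zero, integration gives the first inequality in \eqref{length}. The second is the Cauchy--Schwarz inequality. General intervals follow by monotone convergence.

For $c\ge\psi'(\theta)$ with $P_\theta(T\ge c)>0$,
\[
\frac{\dd}{\dd\theta}\log P_\theta(T\ge c)=\E_\theta[T-\psi'(\theta)\mid T\ge c]
\ge\E_\theta[T-\psi'(\theta)\mid T\ge\psi'(\theta)]\ge\tau'(\theta).
\]
Hence $P_b(T\ge\psi'(b'))\le e^{-\{\tau(b')-\tau(b)\}}$ for $b<b'$. Let $t>0$, and suppose that the set $\{\hat\tau>\sup I+t\}$ is not empty. Then there are $b<b'$ in $\Theta$ with $\tau(b)=\sup I$ and $\tau(b')=\sup I+t$. On this set $T\ge\psi'(b')$, so the likelihood increases up to $b'$ and $u_D\le p(\cdot|b)$. The integral of $u_D$ over this set is therefore at most $e^{-t}$. The left tail is treated in the same way. Thus $\int u_D\mathbf 1\{\Delta_I>t\}\le2e^{-t}$, and in particular $\hat\tau$ is finite almost everywhere. Since $S_1(D)\le1+|I|$ by \eqref{length},
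\[
\int u_De^{\lambda\Delta_I}\le1+|I|+\int_0^\infty2\lambda e^{(\lambda-1)t}\,\dd t=1+|I|+\frac{2\lambda}{1-\lambda}.\qedhere
\]
\end{proof}

\end{document}
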